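# Explanation-Based Bounds Can Be Exponentially Hard to Compile, Even Approximately

Claude

*Autonomous unpublished manuscript*

## Abstract

Explanation-based inference bounds the probability of a query by collecting explanations and compiling their disjunction into a tractable circuit. We ask whether a good bound given by $N$ explanations can always be recovered, up to a small loss, from a small circuit. It cannot, even if the circuit may be any d-DNNF over the probabilistic facts. For every $\varepsilon>0$, we give negation-free programs with small fact probabilities whose query has $N$ minimal explanations of constant length and probability at least $1-\varepsilon$. Yet every d-DNNF of size at most $2^{N^{1/4}}$ that entails the query has probability at most $\varepsilon$. We also consider the case where $N$ explanations of length at most $\log N$ make the lower and upper bounds meet. Size $O(2^{\log^2N})$ is then known to suffice. For programs with negation and unbiased facts, we show that size $2^{\Omega(\log^2N/(\log\log N)^4)}$ can be necessary to certify any constant probability for the query or its negation. Both results are unconditional.

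## 1 Introduction

Inference in probabilistic logic programs is commonly reduced to weighted model counting (WMC) and solved by knowledge compilation. When the full problem is too large to compile, one can bound the probability of a query using some of its proofs (Poole 1993; De Raedt, Kimmig, and Toivonen 2007). Renkens et al. (2014) developed this idea into an anytime algorithm. It collects explanations of the query and of its negation, and compiles the two collections into sentential decision diagrams (SDDs) to obtain hard bounds.

The compilation step is needed because explanations overlap, and it can be expensive. An anytime algorithm, however, need not compile its explanations exactly. It could drop those that overlap badly, lengthen others, or switch to a different formula that entails the query. This raises two questions.

**Q1:** If few explanations give a good bound, does some small circuit give nearly as good a bound?

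**Q2:** Does this hold at least when the explanations make the lower and upper bounds meet?

We answer both negatively for d-DNNFs, which include SDDs, OBDDs and decision trees. For Q1, we construct a monotone DNF with $N$ terms of constant length, over facts of small probability, that is *almost independent of every d-DNNF of size at most $2^{N^{1/4}}$*. Such circuits give only nearly trivial bounds, and they cannot predict the query even if errors of both kinds are allowed. Recent separations of DNF from d-DNNF concern exact representation. To our knowledge, this is the first that survives a constant error. For Q2, we use programs with negation to prove a quasi-polynomial lower bound. For explanations of length at most $\log N$, its exponent is optimal up to a factor $O((\log\log N)^4)$.

Section 2 fixes the setting, and Section 3 introduces *cells*, on which both proofs rest. Sections 4 and 5 answer Q1 and Q2. Section 6 compares the results and techniques with earlier work.

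## 2 Background

A program has a finite set $X$ of independent probabilistic facts. A *world* is a truth assignment to $X$. The rules determine the query in each world, so we treat the query as a Boolean function $q$ on $X$. The weighted model count of a formula over $X$ is its probability. We write $\log$ for the base-two logarithm.

**Definition 1 (Explanation).** An *explanation* of $q$ is a conjunction of literals over $X$ that entails $q$. Its *length* is its number of literals.

If $\psi_1$ and $\psi_0$ are disjunctions of explanations of $q$ and $\neg q$, then $\Pr[\psi_1]\le\Pr[q]\le1-\Pr[\psi_0]$.

**Example 1.** Let $t>k$ be a prime and $S\subseteq\mathbb Z_t$. Take a fact `on(i,v)` of probability $p$ for each $1\le i\le k$ and $v\in\mathbb Z_t$. For each $a\in\mathbb Z_t$ and $d\in S$, take the rule

```
q :- on(1,a+d), on(2,a+2d), ..., on(k,a+kd).
```

with arithmetic modulo $t$. We call the set of facts in a rule body a *line*. For $k\ge2$ there are $t|S|$ distinct lines, and they are exactly the minimal explanations of $q$. Every fact lies on $|S|$ lines. We call a set of facts *true* if all its members are true.

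**Definition 2 (d-DNNF).** A *d-DNNF* is a circuit of binary AND and OR gates over constants and literals of $X$. The inputs of each AND gate mention disjoint sets of facts, and the inputs of each OR gate are mutually exclusive (Darwiche and Marquis 2002). Its *size* is its number of gates.

An SDD translates into a d-DNNF with linear overhead and can be negated in polynomial time (Darwiche 2011).

A partition $(X_1,X_2)$ of $X$ is *balanced* if each side has at least $|X|/3$ facts. A *rectangle* for this partition is a set of worlds $R_1\times R_2$, where $R_i$ is a set of assignments to $X_i$.

**Lemma 1 (Bova et al. 2016).** *The models of a d-DNNF of size $s$ form a disjoint union of at most $s$ rectangles, each for a balanced partition. The partitions may differ.*

We use two standard probability bounds. Write $(Y)_j=Y(Y-1)\cdots(Y-j+1)$.

- *Bonferroni's inequalities.* If $Y$ counts the events that occur in a finite family, then $\Pr[Y=0]$ lies between any two consecutive partial sums of $\sum_j(-1)^j\,\mathbb E[(Y)_j]/j!$. Hence, if $\mu$ is bounded and $\mathbb E[(Y)_j]=\mu^j+o(1)$ for each fixed $j$, then $\Pr[Y=0]=e^{-\mu}+o(1)$.
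- *Janson's inequality* (Janson 1990). Let $Y$ count the true sets in an indexed family $(T_a)$ of nonempty sets of independent facts. Let $\Lambda$ be the sum of $\Pr[T_a\cup T_{a'}\text{ true}]$ over ordered pairs with $T_a\cap T_{a'}\ne\emptyset$, including $a=a'$. Then $\Pr[Y\le\mathbb EY-u]\le\exp(-u^2/(2\Lambda))$ for $u>0$.

## 3 Cells

We split each rectangle into pieces in which a few coordinates are fixed and no pattern on the others is unusually likely. The following is the density-restoring partition of Göös, Pitassi, and Watson (2017), in a form that serves both proofs.

Let $U$ be a random vector on a finite probability space, and let $\Sigma$ be a set of values. A *pattern* $\sigma$ of length $|\sigma|$ is an event that prescribes values from $\Sigma$ for $|\sigma|$ coordinates of $U$.

**Lemma 2.** *Suppose $\Pr[\sigma]\le\kappa\pi^{|\sigma|}$ for every pattern $\sigma$. Let $\rho>\pi$ and $\delta>0$. Every event splits into disjoint parts and a remainder of probability less than $\delta$, such that each part $A$ satisfies a pattern $\sigma$ with*

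*(i) $|\sigma|\le\ln(\kappa/\delta)/\ln(\rho/\pi)$,*

*(ii) $\Pr[A]\ge\delta\rho^{|\sigma|}$, and*

*(iii) $\Pr[\tau\mid A]\le\rho^{|\tau|}$ for every pattern $\tau$ on the other coordinates.*

*Proof.* While the remainder $R$ has probability at least $\delta$, choose a longest $\sigma$ with $\Pr[\sigma\mid R]\ge\rho^{|\sigma|}$. The empty pattern qualifies. Remove $A=R\cap\sigma$ from $R$. Then $\delta\rho^{|\sigma|}\le\Pr[A]\le\kappa\pi^{|\sigma|}$, which gives (i) and (ii). A pattern violating (iii) could have been added to $\sigma$. □

**Definition 3 (Cell).** Apply Lemma 2 to both sides of a rectangle. A *cell* is the product of a part from each side. Its *core* is the set of coordinates fixed by at least one of the two patterns.

By Lemma 1, a d-DNNF of size $s$ yields disjoint cells that cover its models up to probability $2s\delta$. Since they are disjoint, every function $\varphi\ge0$ on worlds satisfies

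$$\sum_{\text{cells }A}\Pr[A]\,\mathbb E[\varphi\mid A]\le\mathbb E[\varphi].\tag{1}$$

**Example 2.** Informally, we use (1) as follows. In Example 1, the number $Y$ of true lines will be nearly Poisson with mean $\lambda$. A cell can guarantee the query by having a line in its core. We will show that it cannot also suppress the other lines, so $Y$ behaves there like one *plus* a Poisson variable. This raises $\mathbb E[(Y)_h]$ by a factor of order $h/\lambda$. By (1), such cells have total probability $O(\lambda/h)$. The function $(Y)_h$ does not depend on the partition, so the circuit gains nothing by using many partitions.

## 4 Negation-Free Programs

Fix $\lambda>0$ and an integer $h\ge2$, and let $k=300h$. We use Example 1 with $t\to\infty$. Choose a set $S$ of size $D=\lceil\ln^2t\rceil$ such that

$$\Big|\frac1D\sum_{d\in S}\omega^{d}\Big|\le\frac1{3k}\quad\text{for every $t$-th root of unity }\omega\ne1.\tag{2}$$

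Such a set exists for large $t$. Indeed, $D$ independent uniform elements are distinct with probability $1-o(1)$, and by Hoeffding's inequality each $\omega$ fails with probability $e^{-\Omega(D)}=o(1/t)$.

There are $N=tD$ lines. Set $p=(\lambda/N)^{1/k}$, so that $Np^k=\lambda$.

**Theorem 1.** *For these programs, $\Pr[q]\to1-e^{-\lambda}$. For all sufficiently large $t$, every d-DNNF $C$ of size at most $2^{N^{1/4}}$ satisfies*

$$\big|\Pr[q\wedge C]-\Pr[q]\Pr[C]\big|\le\frac{4\lambda}h.$$

In this section, asymptotic notation may depend on $\lambda$, $h$ and a fixed moment order $j$. It is uniform over circuits, partitions, rectangles, cells and sets of lines.

### Counting True Lines

Let $Y$ be the number of true lines. For a set $G$ of lines, let $Y_G$ be the number of true lines in $G$, and put $\mu_G=|G|p^k\le\lambda$.

**Lemma 3.** *For every set $G$ of lines and fixed $j$, we have $\mathbb E[(Y_G)_j]=\mu_G^j+o(1)$.*

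*Proof.* The expectation is the sum of $p^{|L_1\cup\dots\cup L_j|}$ over tuples of distinct lines in $G$. There are $|G|^j-O(DN^{j-1})$ pairwise disjoint tuples, and they contribute $\mu_G^j+o(1)$.

For the other tuples we may assume, at the cost of a factor $j^2$, that $L_1$ meets $L_2$. Sum over the lines in order, charging each for its new facts. The first line contributes at most $\lambda$, the second at most $kDp$, and each later one at most $\lambda+jkD$. The total is $O(D^jp)=o(1)$. □

Bonferroni's inequalities now give $\Pr[\neg q]=e^{-\lambda}+o(1)$, which is the first claim of Theorem 1.

Given a partition, call a line *split* if each side contains at least $0.3k$ of its facts.

**Lemma 4.** *For every balanced partition, at most $N/h$ lines are not split.*

*Proof.* Choose a line uniformly, and let $J_i$ indicate that its $i$-th fact lies in $X_1$. The mean of $\sum_iJ_i$ is $|X_1|/t\in[k/3,2k/3]$.

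Each $J_i$ is a function of $a+id$. Expand it in the characters of $\mathbb Z_t$ and average over $a$. For $i\ne i'$, the covariance of $J_i$ and $J_{i'}$ becomes a sum over nontrivial characters. Each term is a product of two Fourier coefficients and an average of the form (2). By Cauchy–Schwarz and Parseval, the covariance has absolute value at most $\frac1{3k}\cdot\frac14$. Hence the variance of $\sum_iJ_i$ is at most $k/4+k/12=k/3$.

A line that is not split deviates from the mean by at least $k/30$. By Chebyshev's inequality, this has probability at most $300/k=1/h$. □

Put $\gamma=1/\ln N$. To form *cells at level $\delta$*, we apply Lemma 2 to the facts on each side, with $\Sigma=\{\mathit{true}\}$, $\kappa=1$, $\pi=p$ and $\rho=(1+\gamma)p$. The two sides are independent within a cell. Thus a cell $A$ with core $I$ satisfies

$$|I|\le4\ln(1/\delta)\ln N,\qquad\Pr[A]\ge\delta^2p^{|I|},\tag{3}$$

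$$\Pr[T\text{ true}\mid A]\le((1+\gamma)p)^{|T|}\quad\text{for all }T\subseteq X\setminus I.\tag{4}$$

The next lemma says that a rectangle cannot suppress split lines unless it is very small.

**Lemma 5.** *Fix a balanced partition, a set $G$ of split lines and a rectangle $R$ for this partition. Let $\delta_0=\exp(-N^{0.28})$. For fixed $j\ge1$,*

$$\mathbb E[\mathbf 1_R\,(Y_G)_j]\ge(\mu_G^j-o(1))\Pr[R]-O(\delta_0).$$

*Proof.* For $i=1,2$, define

$$\Gamma_i=\sum_{L\in G}p^{-|L\cap X_i|}\,\mathbf 1[L\cap X_i\text{ true}].$$

This depends only on side $i$ and has mean $|G|$. We first bound its lower tail.

For each $c\in[0.3k,0.7k]$, apply Janson's inequality to the sets $L\cap X_i$ of size $c$. We have $\Lambda\le NkDp^c$, and we take $u=\gamma Np^c/k$. Since $Np^c=\Omega(N^{0.3})$, the exponent is at least $\gamma^2Np^c/(2k^3D)\ge N^{0.29}$ for large $N$. A union bound over $c$ gives

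$$\Pr[\Gamma_i<|G|-\gamma N]\le\delta_0.$$

Delete these assignments from both sides of $R$, and form cells at level $\delta_0$ from what remains. The cells cover $R$ up to probability $4\delta_0$. It suffices to show that $\mathbb E[(Y_G)_j\mid A]\ge\mu_G^j-o(1)$ for each cell $A$.

Let $I$ be the core of $A$. Let $\mathcal T$ be the set of $j$-tuples of pairwise disjoint lines of $G$ that avoid $I$. For $\mathbf L=(L_1,\dots,L_j)\in\mathcal T$, put

$$a_i(\mathbf L)=\frac{\Pr[L_1\cap X_i,\dots,L_j\cap X_i\text{ all true}\mid A]}{\prod_{l}p^{|L_l\cap X_i|}}.$$

By (4), $a_i(\mathbf L)\le B$, where $B=(1+\gamma)^{kj}=1+o(1)$.

Now fix a world in $A$ and build a tuple one line at a time. At each step, at most $D(|I|+jk)$ lines are excluded because they meet $I$ or an earlier line. Each contributes at most $p^{-0.7k}=O(N^{0.7})$ to $\Gamma_i$. By (3), together they contribute $o(N)$. The available lines therefore contribute at least $|G|-o(N)$ at every step. Multiplying over the steps and averaging over $A$ gives

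$$\sum_{\mathbf L\in\mathcal T}a_i(\mathbf L)\ge|G|^j-o(N^j).$$

From $(B-a_1)(B-a_2)\ge0$ and $|\mathcal T|\le|G|^j$, we obtain

$$\sum_{\mathcal T}a_1a_2\ge B\sum_{\mathcal T}a_1+B\sum_{\mathcal T}a_2-B^2|G|^j\ge|G|^j-o(N^j).$$

The sides are independent given $A$, so all lines of $\mathbf L$ are true with conditional probability $p^{kj}a_1(\mathbf L)a_2(\mathbf L)$. Summing over $\mathcal T$ finishes the proof. □

### Bounding the Correlation

*Proof of Theorem 1.* Apply Lemma 1 to $C$, and form cells at level $\exp(-N^{0.26})$. They cover the models of $C$ up to probability $o(1)$.

Consider a cell $A$ with core $I$. Let $G$ be the set of lines that are split by its partition and avoid $I$. By Lemma 4 and (3),

$$(1-1/h)\lambda-o(1)\le\mu_G\le\lambda.\tag{5}$$

Let $Z_A$ be the event that some line meeting $I$ is true. It depends on at most $kD|I|$ facts. Hence $A\cap Z_A$ is a disjoint union of at most $2^{kD|I|}\le\exp(N^{0.27})$ rectangles for the same partition. By (3), we also have $\Pr[A]\ge\exp(-N^{0.27})$.

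Apply Lemma 5 to each of these rectangles, sum, and divide by $\Pr[A]$. As $\exp(2N^{0.27})\delta_0=o(1)$, we get

$$\mathbb E[\mathbf 1_{Z_A}(Y_G)_j\mid A]\ge\mu_G^j\Pr[Z_A\mid A]-o(1).\tag{6}$$

Applied to $A$ itself, Lemma 5 gives $\mathbb E[(Y_G)_j\mid A]\ge\mu_G^j-o(1)$. By (4) and Lemma 3, this expectation is also at most $(1+\gamma)^{kj}\,\mathbb E[(Y_G)_j]=\mu_G^j+o(1)$. Therefore

$$\Pr[Y_G=0\mid A]=e^{-\mu_G}+o(1).$$

If $q$ holds while $Y_G=0$, then either $Z_A$ occurs or some unsplit line avoiding $I$ is true. By Lemma 4 and (4), the latter has conditional probability at most $\lambda/h+o(1)$. By (5), $e^{-\lambda}\le e^{-\mu_G}\le e^{-\lambda}+\lambda/h+o(1)$. Together these give

$$\big|\Pr[\neg q\mid A]-e^{-\lambda}\big|\le\lambda/h+\Pr[Z_A\mid A]+o(1).\tag{7}$$

It remains to show that the events $Z_A$ are rare on average. On $Z_A$ we have $Y\ge Y_G+1$. The identity $(y+1)_h=(y)_h+h(y)_{h-1}$ thus gives

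$$(Y)_h\ge h\,\mathbf 1_{Z_A}(Y_G)_{h-1}.$$

Use (1) with $\varphi=(Y)_h$. By Lemma 3, (5), (6) and $(1-1/h)^{h-1}\ge1/e$,

$$\lambda^h+o(1)\ge\frac{h\lambda^{h-1}}e\sum_A\Pr[A\cap Z_A].$$

So the sum is at most $e\lambda/h+o(1)$. Multiplying (7) by $\Pr[A]$ and summing over cells yields

$$\big|\Pr[\neg q\wedge C]-\Pr[\neg q]\Pr[C]\big|\le(1+e)\lambda/h+o(1).$$

The left side is unchanged when $\neg q$ is replaced by $q$, and $1+e<4$. □

**Corollary 1.** *Let $0<\theta<1$ and $\varepsilon>0$. There are a constant $k$ and negation-free programs with $N\to\infty$ minimal explanations, all of length $k$, such that $\Pr[q]\to\theta$ and every d-DNNF $C$ of size at most $2^{N^{1/4}}$ satisfies the following.*

*(i) If $C\models q$ or $C\models\neg q$, then $\Pr[C]\le\varepsilon$.*

*(ii) If $q\models C$, then $\Pr[C]\ge1-\varepsilon$.*

*(iii) If $\theta=1/2$, then $\Pr[C\ne q]\ge1/2-\varepsilon$.*

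*Proof.* Take $\lambda=-\ln(1-\theta)$, choose $h$ with $4\lambda/h<\varepsilon\min(\theta,1-\theta)$, and let $t$ be large. In the three cases of (i) and (ii), the quantity bounded in Theorem 1 equals $\Pr[C]\Pr[\neg q]$, $\Pr[C]\Pr[q]$ and $\Pr[\neg C]\Pr[q]$, respectively. For (iii), use $\Pr[C\ne q]=\Pr[C]+\Pr[q]-2\Pr[q\wedge C]$. □

This settles Q1. The explanations can be read off the program, and all $N$ together give the exact probability. Nevertheless, the lower bound of Renkens et al. (2014) cannot exceed $\varepsilon$ until its SDD has size $\Omega(2^{N^{1/4}})$. No change to the selection of explanations or to the d-DNNF compiler avoids this.

Hard bounds are easy to obtain for these programs by other means. By Lemma 3, inclusion–exclusion truncated at a constant depth gives an interval of width at most $\varepsilon$ from polynomially many terms.

## 5 When the Bounds Meet

Suppose that explanations of $q$ and $\neg q$, each of length at most $w$, cover all worlds. A classical theorem then gives a decision tree for $q$ of depth at most $w^2$ (see Buhrman and de Wolf 2002). For $w=\log N$, this is an exact d-DNNF of size $O(2^{\log^2N})$. We show that nearly this size can be needed for any nontrivial bound.

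**Theorem 2.** *There are a constant $c>0$ and, for infinitely many $N$, a program with negation and $(\log N)^{O(1)}$ facts, all of probability $1/2$, with the following properties.*

*(i) $\Pr[q]=1/2$, and at most $N$ explanations of $q$ and $\neg q$, each of length at most $\log N$, cover all worlds.*

*(ii) Every d-DNNF of size at most $2^{c\log^2N/(\log\log N)^4}$ that entails $q$ or entails $\neg q$ has probability $o(1)$.*

### The Program

We replace lines by tests on sparse linear forms, which remain nearly independent on each side of any balanced partition.

**Lemma 6.** *Let $0<\eta<1$ and $\eta K\ge32$. There is a $K\times9K$ matrix over $\mathbb F_2$ of rank $K$, with $O(1/\eta)$ ones per row, in which any $3K$ columns have rank at least $(1-\eta)K$.*

*Proof.* Let $H'$ be a $K\times8K$ matrix whose entries are independently one with probability $\nu=16/(\eta K)\le1/2$. In a subspace of codimension $d$, some $d$ coordinates are determined by the others. A random column therefore lies in it with probability at most $(1-\nu)^d$, an observation due to Odlyzko (1988).

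Fix $2K$ columns and expose them in order. Call a column *wasted* if it lies in the span of its predecessors while that span has codimension greater than $\eta K/2$. Given the past, this has probability at most $e^{-8}$. A final rank below $(1-\eta/2)K$ requires at least $K$ wasted columns. The probability that this happens for some choice of columns is at most $2^{8K}2^{2K}e^{-8K}<1/2$.

By Chebyshev's inequality, a row has more than $256/\eta$ ones with probability at most $\eta/128$. By Markov's inequality, there are more than $\eta K/2$ such rows with probability at most $1/64$.

Choose $H'$ avoiding both failures and set these rows to zero. This lowers each rank by at most $\eta K/2$. Finally, append a $K\times K$ identity matrix. Any $3K$ columns of the result include $2K$ columns of $H'$. □

Let $r\to\infty$, and set

$$M=2^r,\qquad b=2rM,\qquad m=b^2,\qquad K=20rm,\qquad\eta=\frac1{200r}.$$

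Then $\eta K=b^2/10$. Take a matrix $H$ from Lemma 6, and let $x$ consist of $9K$ unbiased facts. Read $Hx$ as $m$ blocks $W_1,\dots,W_m\in\mathbb F_M^{20}$. Define

$$Q(w)=w_1w_2+w_3w_4+\dots+w_{19}w_{20},\qquad y_j=\mathbf 1[Q(W_j)=0].$$

Arrange the tests $y_j$ in $b$ groups of $b$. Let $g$ state that every group contains a true test. The query is $q=g\oplus z$, where $z$ is one more unbiased fact. It is defined by an acyclic program of size polynomial in $b$.

Let $\chi$ be a nontrivial additive character of $\mathbb F_M$. Then

$$y_j-\frac1M=\frac1M\sum_{\alpha\ne0}\chi(\alpha Q(W_j)).\tag{8}$$

Since $H$ has full row rank, the blocks are independent and uniform. By (8), each test is true with probability $1/M+(1-1/M)M^{-10}$. With $Y=\sum_jy_j$, it follows that, for large $r$,

$$\Pr[\neg g]\le be^{-2r}=o(1),\qquad\mathbb E[4^Y]\le2(1+3/M)^m.\tag{9}$$

### The Lower Bound

For a balanced partition of $x$, write $Hx=U+V$, where $U$ and $V$ are the contributions of the two sides. Each is uniform on a subspace of codimension at most $\eta K$. A pattern on $l$ blocks of either vector thus has probability at most $2^{\eta K}M^{-20l}$.

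Form cells by applying Lemma 2 to $U$ and $V$, with blocks as coordinates, $\Sigma=\mathbb F_M^{20}$, and

$$\kappa=2^{\eta K},\qquad\pi=M^{-20},\qquad\rho=M^{-15},\qquad\delta=2^{-\eta K}.$$

Each side fixes at most $2\eta K/(5r)=8\eta m$ blocks. Every core therefore has size

$$|I|\le16\eta m=0.16\,bM.\tag{10}$$

Call the other blocks *free*. Put $\zeta=(1+M^{-4})^m-1$, and note that $b\zeta=O(r^3/M)=o(1)$.

**Lemma 7.** *Let $A$ be a cell and $Z\subseteq A$ a rectangle for the same partition. For each free $j$, let $f_j:\{0,1\}\to[0,\infty)$ satisfy $(1-1/M)f_j(0)+f_j(1)/M=1$. Then*

$$\Big|\,\mathbb E\Big[\mathbf 1_Z\prod_{j\text{ free}}f_j(y_j)\,\Big|\,A\Big]-\Pr[Z\mid A]\,\Big|\le\zeta.$$

*Proof.* Let $T$ be a nonempty set of free blocks, and take $\alpha_j\ne0$ for $j\in T$. Consider the sign matrix

$$\mathcal H(u,v)=\chi\Big(\sum_{j\in T}\alpha_jQ(u_j+v_j)\Big).$$

The product of two different rows is $\chi$ of a nonconstant $\mathbb F_M$-affine function of $v$. The rows are thus orthogonal, and the operator norm is $M^{10|T|}$.

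Write $Z=Z_1\times Z_2$. The vectors with entries $\Pr[Z_1,U_T=u\mid A]$ and $\Pr[Z_2,V_T=v\mid A]$ have sum at most one and entries at most $M^{-15|T|}$. Their Euclidean norms are at most $M^{-15|T|/2}$. Hence

$$\big|\mathbb E[\mathbf 1_Z\,\mathcal H(U_T,V_T)\mid A]\big|\le M^{-5|T|}.$$

By (8), the same bound holds with $\prod_{j\in T}(y_j-1/M)$ in place of $\mathcal H(U_T,V_T)$.

Finally, $f_j(y)=1+c_j(y-1/M)$ with $|c_j|\le M$. Expand the product. The empty set contributes $\Pr[Z\mid A]$, and the other sets contribute at most $\sum_{T\ne\emptyset}M^{-4|T|}\le\zeta$ in absolute value. □

**Lemma 8.** *For large $r$, every d-DNNF $C$ over $x$ of size $s$ that entails $g$ satisfies*

$$\Pr[C]\le4\cdot2^{-b}+2s\,2^{-b^2/10}.$$

*Proof.* Let $A$ be a cell of $C$ with core $I$. Let $E_i\subseteq A$ be the event that no test of group $i$ with index in $I$ is true. For $j\in I$, one of $U_j,V_j$ is constant on $A$, so $y_j$ depends on only one side. Thus $E_i$ is a rectangle.

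Apply Lemma 7 to $E_i$, with $f_j(y)=(1-y)/(1-1/M)$ in group $i$ and $f_j=1$ elsewhere. The expectation is zero because $A$ entails $g$. Hence $\Pr[E_i\mid A]\le\zeta$.

Next let $F=\prod_{j\text{ free}}\big(4^{y_j}/(1+3/M)\big)$. Lemma 7 gives $\mathbb E[F\mid A]\ge1-\zeta$ and $\mathbb E[\mathbf 1_{E_i}F\mid A]\le2\zeta$. Outside $\bigcup_iE_i$, at least $b$ tests in the core are true. Therefore

$$\mathbb E[4^Y\mid A]\ge4^b(1+3/M)^{m-|I|}\big(1-(2b+1)\zeta\big)\ge2^{b-1}(1+3/M)^m.$$

The last step uses (10), $4e^{-0.48}>2$ and $b\zeta=o(1)$. By (1) and (9), the cells have total probability at most $4\cdot2^{-b}$. The remaining models of $C$ have probability at most $2s\delta$. □

*Proof of Theorem 2.* Each test depends on $O(r/\eta)=O(r^2)$ facts. If $g$ is true, choose a true test in each group and fix the facts it depends on. If $g$ is false, fix the facts of all tests in a failed group. In both cases, also fix $z$.

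This covers all worlds by $2^{O(br^2)}$ explanations of length $O(br^2)$. Since $z$ is unbiased, $\Pr[q]=1/2$. Thus (i) holds with $N=2^{c'br^2}$ for a sufficiently large integer constant $c'$. We then have $r=\Theta(\log\log N)$ and $b^2=\Theta(\log^2N/(\log\log N)^4)$.

Let $C$ have size at most $2^{b^2/20}$ and entail $q$ or $\neg q$. Fixing $z$ gives two d-DNNFs of no greater size. One entails $g$ and has probability $o(1)$ by Lemma 8. The other entails $\neg g$ and has probability $o(1)$ by (9). This proves (ii). □

This settles Q2. Since SDDs can be negated efficiently, the theorem applies to both formulae maintained by Renkens et al. (2014). Their interval has width $1-o(1)$ until an SDD reaches size $2^{\Omega(\log^2N/(\log\log N)^4)}$, although $N$ explanations determine a single point.

Here too, evaluation without compilation is faster. For unbiased facts, Gopalan, Meka, and Reingold (2013) deterministically approximate the probability of a DNF with at most $N$ terms and variables, to any fixed additive error, in time $N^{\tilde O(\log\log N)}$.

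## 6 Related Work

Our questions arise from the algorithm of Renkens et al. (2014). The results apply to any method whose lower bound is the probability of a d-DNNF over the facts that entails the query. This includes $T_P$-compilation (Vlasselaer et al. 2015).

The closest results concern exact compilation. Bova et al. (2016) separated DNNF from d-DNNF. Recently, van Bremen and Pote (2026) separated DNF superpolynomially from d-Ds, which also allow internal negation. Two further preprints prove a $2^{\Omega(n)}$ d-DNNF bound for the query lineage $h_0^n$ (arXiv:2612.18629) and an exponential bound for negating d-DNNFs (arXiv:2612.32138). The latter also gives a multi-partition lifting theorem.

Exact lower bounds do not settle Q1. For example, with unbiased facts, every DNF of constant width is approximated from below by a constant number of its own terms (Gopalan, Meka, and Reingold 2013; Lovett, Wu, and Zhang 2020). This also shows that Theorem 1, whose explanations have constant length, needs biased facts.

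For approximate compilation, de Colnet and Mengel (2020) proved exponential d-DNNF bounds, building on Bollig, Sauerhoff, and Wegener (2002). Their arguments need every balanced rectangle to have exponentially small discrepancy. This fails in our setting, where a single explanation is a rectangle of probability $\lambda/N$ inside the query. Corollary 1(iii) establishes their notion of weak inapproximability for a monotone DNF under a product distribution.

For functions with both a small DNF and a small CNF, Jukna et al. (1999) proved a $2^{\Omega(\log^2N)}$ bound on exact decision trees. Theorem 2 loses a factor $(\log\log N)^4$ in the exponent, but holds for all d-DNNFs and for certifying any constant probability.

Several ingredients come from communication complexity. Lemma 2 and the character estimate in Lemma 7 follow Göös et al. (2016) and Göös, Pitassi, and Watson (2017). The version of Lemma 2 that fixes only true facts is the spread approximation of Kupavskii and Zakharov (2024). Charging rectangles for inputs with too many witnesses appears in Klauck (2010) and Harsha and Jain (2013), for a fixed partition and specially chosen distributions. Sparse product distributions for set intersection go back to Babai, Frankl, and Simon (1986). Lemma 6 is a sparse variant of the matrices of Ďuriš et al. (2004). Our contribution is to make the charging argument work for independent facts and for all balanced partitions at once, while keeping the explanations few.

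## 7 Conclusions

A small set of good explanations does not guarantee a small circuit with a useful bound. In the worst case, recovering even a constant part of the bound requires d-DNNFs of size greater than $2^{N^{1/4}}$, already for negation-free programs with biased facts. When explanations of length at most $\log N$ make the bounds meet, the worst-case size is $2^{(\log N)^{2-o(1)}}$. On both families, deterministic methods that avoid compilation obtain narrow hard bounds asymptotically faster. The constructions have large constants and do not predict behavior on particular benchmarks. We leave open the best exponent in Theorem 1, whether Theorem 2 holds without negation, and whether either result extends to d-Ds.
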